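# Stackable Bandit Algorithms: No-Regret Learning in Multi-Stage Systems without Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-stage system, a job passes through several learning agents, each of which sees only its own action and the final cost. Hou (MobiHoc 2024) gave a no-regret policy for such systems. It tells each agent its probability of receiving the job, and its tuning depends on the depth of the system and the agent's position. This paper asks whether all of this information can be removed. We call a bandit algorithm *stackable* if independent copies of it, one per agent, are jointly no-regret on every tree against adaptive adversaries. The copies exchange no messages, have no clock, and know nothing about the horizon, the depth, or their position.

We show that stackable algorithms exist, and we determine how fast they can learn when run alone. A stackable algorithm with single-stage regret $O(g(T))$ exists if and only if $g(T)\ge T^{1-o(1)}$. The construction averages linear reinforcement rules that run at many different speeds. One version has regret $O(LT(\log\log T)^2/\log T)$ on all bounded-degree trees with $L$ stages. Among bounds linear in $L$, this is optimal up to the factor $(\log\log T)^2$. Conversely, every algorithm with single-stage regret $O(T^{1-\alpha})$ has linear regret on a tree with more than $1/\alpha$ stages.

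## 1 Introduction

Many networked services are assembled from components that were designed separately. A load balancer picks a cluster, the cluster picks a server, and the server picks a model with which to answer a request. A component seldom knows how many layers lie above or below it, and layers may be added after it is deployed. It would be convenient to install one learning rule in every component and rely on the whole system to learn.

Hou [1] modeled such a system as a tree of agents with end-to-end bandit feedback. He observed that an agent must *educate* its children by sending them jobs, in addition to exploring and exploiting. His $\epsilon$-EXP3 policy has regret $O(T^{L/(L+1)})$ over $T$ rounds with $L$ stages. It relies on coordination in three ways. Each job carries the probability with which it was routed so far. The parameters depend on $L$ and on whether the agent is in the last stage. The agents also share either the horizon or a clock. In Hou's simulations, independent copies of standard bandit algorithms have linear regret. This leaves open whether some other bandit algorithm would succeed.

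There are two obstacles. The first is starvation: an agent that is rarely selected cannot tell that it should explore more. The second is bias: a parent that learns sends more jobs in some periods than in others, so its child optimizes a distorted average of the costs. The usual remedies for bias are to tell the child its selection probability, or to make the child learn faster than its parent. Identical agents that exchange no messages can use neither.

We first construct an algorithm, Multi-Rate Averaging (MRA), that overcomes both obstacles. Each agent keeps many moving averages with widely separated step sizes and plays a mixture of them. The bias remains. However, the fluctuations that cause it also earn the parent negative regret, and this gain pays for almost all of the child's loss. A potential function carries the cancellation along a path of any length.

We then show that starvation limits every uncoordinated system. If each agent, run alone, has regret at most $T^{1-1/L}/(20L)^4$, then an adversary can force regret $T/6$ on a tree with $L$ stages. A stackable algorithm therefore cannot save any fixed power of $T$. MRA can save any subpolynomial factor, so the threshold is exact. The same two results show that an algorithm with regret $O(T^{1-\alpha})$ can support about $1/\alpha$ stages with small average regret, up to a factor $\log(1/\alpha)$.

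The upper bounds hold against adaptive adversaries, and hence for the fixed cost sequences of [1]. The lower bound uses an adaptive adversary. Our constants are very large, and for fixed $L$ the rate of $\epsilon$-EXP3 is better than ours. The results describe what is possible once its side information is withdrawn.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 explains why single-stage guarantees do not add up. Section 5 presents and analyzes MRA. Section 6 proves the lower bound, Section 7 combines the bounds, and Section 8 concludes.

## 2 Related Work

**Learning with learners.** EXP3 has regret $O(\sqrt T)$ for a single agent with a fixed number of arms [2, 3]. Agarwal, Luo, Neyshabur, and Schapire [4] combine bandit algorithms by giving them importance-weighted feedback. Luo, Wei, and Lee [5] obtain $\tilde O(\sqrt T)$ regret with one learner per state, using centrally computed visitation probabilities and bonuses. Singla, Hassani, and Krause [6] exhibit no-regret children for which every uncoordinated parent has linear regret. They restore sublinear regret by letting the parent block feedback. Their negative result concerns particular children and does not exclude a stackable algorithm.

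**Bandit algorithms on trees.** For stochastic costs, Kao, Wei, and Subramanian [7] obtain $\tilde O(\sqrt T)$ regret in deep hierarchies, and Guo, Wang, and Zhu [8] analyze layers of UCB learners. Kovařík and Lisý [9] show that no-regret selection rules need not make tree search converge in simultaneous-move games. They identify the sampling bias described in Section 4 and give a condition that excludes it. Our analysis allows the bias to be present. We know of no earlier algorithm that is stackable under adversarial costs. Our lower bound uses the tree of [1, Section 6] and its observation that education rates multiply along a path. The bound there is for time-homogeneous oracle policies, whereas ours allows arbitrary dependence on history.

**Learning automata and multiple time scales.** MRA combines two known ingredients: the linear reward-inaction update [10] and the mixing of past posteriors of Bousquet and Warmuth [11]. Classical hierarchies of automata scale their updates by the probabilities of upstream actions [12]. Armstrong [13] lets each automaton observe changes in its own allocation. Assigning different learning speeds to different agents is a standard way to decouple them [14, 15]. In MRA, every agent runs at all speeds, and speeds are assigned to stages only in the proof.

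## 3 System Model

We follow [1]. The system is a finite tree with root $r$. Its longest root-to-leaf path has $L$ edges, and each node has at most $D$ children. In round $t$, an adversary assigns a cost $c[u,t]\in[0,1]$ to each leaf $u$. It may use its own randomness and everything that happened in earlier rounds. A job then starts at $r$, and each node that receives it forwards it to a child. The cost of the leaf that is reached is revealed to the nodes on the job's path.

A *bandit algorithm* $A$ maps a number of arms $d$ and a finite list of past (arm, cost) pairs to a distribution on the $d$ arms. This covers algorithms with internal randomness, by taking the conditional law of the next arm given the list. A node *runs* $A$ if it applies $A$ to the list of jobs that it has handled and samples a child with fresh private coins. A round in which the node receives no job leaves no trace in its list.

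Let $x[i,j,t]$ be the probability that node $i$ selects child $j$ if it receives the job of round $t$. Let $v[i,t]$ be the product of these probabilities along the path from $r$ to $i$. Define $w[u,t]=c[u,t]$ at leaves and
$$w[i,t]=\sum_j x[i,j,t]\,w[j,t]$$
at other nodes. We write $E_t$ for expectation given the past and the costs of round $t$. Under $E_t$, the job reaches $i$ with probability $v[i,t]$, and its mean cost in that event is $w[i,t]$.

The regret of the system is
$$\mathrm{Reg}(T)=\sup_{\text{adversaries}}\ \max_{\text{leaves }u}\ E\sum_{t=1}^T\big(w[r,t]-c[u,t]\big).$$
Restricted to fixed cost sequences, this is the worst-case regret of [1]. The *single-stage regret* $R_A(T)$ is the value of $\mathrm{Reg}(T)$ for one node that runs $A$ on two leaves.

**Definition 1.** A bandit algorithm $A$ is *stackable* if $\mathrm{Reg}(T)=o(T)$ on every finite tree whose non-leaf nodes all run $A$.

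## 4 Preliminary: What a Single-Stage Guarantee Provides

Fix a leaf $u$. Label the non-leaf nodes on the path to $u$ by $1,\dots,L$, starting at the root, and label $u$ by $L+1$. If the path is shorter, we use its length in place of $L$. Put $\rho_\ell(t)=w[\ell,t]-w[\ell+1,t]$. Then
$$w[r,t]-c[u,t]=\sum_{\ell=1}^L\rho_\ell(t).\tag{1}$$
Every round has the same weight in the sum of (1) over $t$. A single-stage guarantee controls a different sum.

**Lemma 1.** *Let node $i$ have two children and run $A$, and let $j$ be a child of $i$. Let $\tau\le T$ be random, and suppose that it is known before round $t$ whether $t\le\tau$. Then*
$$E\sum_{t=1}^{\tau}v[i,t]\big(w[i,t]-w[j,t]\big)\le R_A(T).$$

*Proof.* See Appendix A. ∎

The weights $v[i,t]$ matter even when they are bounded away from zero. Suppose that a node is selected with probability $0.9$ in odd rounds and $0.1$ in even rounds. Its first leaf always costs $0.5$. Its second leaf costs $0.75$ in odd rounds and $0$ in even rounds. On the jobs that the node receives, the second leaf averages $0.675$ and looks worse. Over all rounds, it averages $0.375$ and is better.

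We therefore do not try to make each term of (1) small. We bound each term by a difference of potentials, so that the sum nearly telescopes.

## 5 A Stackable Policy with End-to-End Bandit Feedback

MRA has an integer parameter $K\ge1000$ and a parameter $\gamma\in(0,K^{-3}]$. A node with $d$ children maintains $K$ distributions $\pi_1,\dots,\pi_K$ on them. The distribution $\pi_1$ moves fastest and $\pi_K$ moves slowest. Below, $\mathbf e_a$ is the point mass on child $a$, and $\mathbf 1$ is the all-ones vector.

> **Algorithm 1: MRA$(K,\gamma)$**
>
> 1. Set $\delta=12(\ln K)/K$ and $\eta=\delta^2$.
> 2. Set $\alpha_k=\delta(1-\delta)^{k-1}$ for $k<K$, and $\alpha_K=(1-\delta)^{K-1}$.
> 3. Set $\beta_k=\gamma^{8k}$ and $\pi_k=\mathbf 1/d$ for all $k\le K$.
> 4. For each job received:
>    - Set $x=\sum_k\alpha_k\pi_k$ and draw a child $a$ from $x$.
>    - Forward the job to $a$ and observe its cost $y$.
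>    - Set $q=(1-\gamma)\big[x+\eta(1-y)(\mathbf e_a-x)\big]+\gamma\mathbf 1/d$.
>    - Set $\pi_k\leftarrow(1-\beta_k)\pi_k+\beta_kq$ for all $k$.

The weights $\alpha_k$ sum to one. Hence $q$, $x$, and all $\pi_k$ are distributions whose entries are at least $\gamma/d$.

**Remark 1.** The term $\gamma\mathbf 1/d$ provides education. The step sizes are far apart, so average $k+1$ of a parent looks almost constant to average $k$ of its child. The weights are close together, so shifting the index from $k+1$ to $k$ changes them only by a factor $1+O(\delta)$. The proof makes one such shift per stage.

We analyze a slightly more general situation, which will also cover an anytime version. A *stretch* is a set of consecutive rounds, renumbered $1,\dots,\tau$. Its length $\tau$ is bounded, and it is known before round $t$ whether $t\le\tau$. Expectations are conditional on the past at the start of the stretch.

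During the stretch, node $\ell$ on the path to $u$ runs MRA$(K_\ell,\gamma_\ell)$. It may start from any state whose entries are at least $\gamma_\ell/D$. We assume that, for some integer $K\ge1000$, some $\gamma\le\min\{K^{-3},1/D\}$, and $\delta=12(\ln K)/K$,
$$2K\ge K_1\ge\dots\ge K_L\ge K,\qquad \gamma^2\le\gamma_1\le\dots\le\gamma_L\le\gamma,\qquad \delta L\le\tfrac1{10}.\tag{2}$$
We write $\delta_\ell,\eta_\ell,\alpha_{\ell,k}$ for the constants of node $\ell$. Condition (2) implies that $\delta/2\le\delta_1\le\dots\le\delta_L\le\delta$ and $L\le K/2$. Put
$$N=E[\tau]+\gamma^{-20K}.$$

From now on, $x_\ell$, $q_\ell$, and $\pi_{\ell,k}$ denote the entries of node $\ell$'s vectors that belong to child $\ell+1$. They lie in $[\gamma^3,1]$. We omit the argument $t$ when possible, and $\sum_t$ runs over the stretch. The central quantities are
$$X_{0,k}=1,\qquad X_{\ell,k}=X_{\ell-1,k+1}\,\frac{x_\ell}{\pi_{\ell,k}}\qquad(k+\ell-1\le K).\tag{3}$$
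Thus $X_{\ell,k}$ is the probability of reaching node $\ell+1$, divided by a product of moving averages that are slower at nodes nearer the root. No node computes these quantities.

The first step uses the separation of the step sizes.

**Lemma 2.** *Under (2), for $1\le\ell\le L$ and $1\le k\le K-\ell+1$,*
$$E\sum_t\Big[X_{\ell,k}(1+\eta_\ell\rho_\ell)-X_{\ell-1,k+1}\Big]\le5\gamma N.$$

*Proof.* See Appendix B. ∎

The second step uses the closeness of the weights. Let $\psi(X)=X-1-\ln X\ge0$. Define $\Phi_0=0$ and
$$\Phi_\ell=\frac1{\eta_\ell}\,E\sum_t\sum_{k=1}^{K-\ell}\alpha_{\ell,k}\,\psi(X_{\ell,k}),\qquad G_\ell=E\sum_t\rho_\ell.$$
The potential $\Phi_\ell$ is a weighted sum of unnormalized relative entropies. It measures how unevenly the first $\ell$ nodes deliver jobs to node $\ell+1$.

**Lemma 3.** *Under (2), for $1\le\ell\le L$,*
$$G_\ell\le(1+2\delta)\Phi_{\ell-1}-(1-\delta)\Phi_\ell+2\delta N.$$

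*Proof.* See Appendix C. ∎

**Remark 2.** Node $\ell$ may lose about $\Phi_{\ell-1}$ because its own jobs arrive unevenly. It gains about $\Phi_\ell$, which is what its child may lose for the same reason.

**Theorem 1.** *Under (2), the regret against $u$ over the stretch satisfies*
$$E\sum_t\big(w[r,t]-c[u,t]\big)\le8\delta LN.$$
*If $L=1$ and $(K_1,\gamma_1)=(K,\gamma)$, it is also at most $\gamma^{1/3}N/2$.*

*Proof.* Summing Lemma 3 over $\ell\le m$ gives
$$\sum_{\ell=1}^mG_\ell\le3\delta\sum_{\ell<m}\Phi_\ell-(1-\delta)\Phi_m+2\delta mN.\tag{4}$$
The left side equals $E\sum_t(w[1,t]-w[m+1,t])$, which is at least $-N$. All potentials are finite. Choosing $m$ to maximize $\Phi_m$, we obtain
$$(1-\delta-3\delta L)\max_\ell\Phi_\ell\le(1+2\delta L)N.$$
Since $\delta L\le1/10$, this gives $\max_\ell\Phi_\ell\le2N$. Now (4) with $m=L$ and (1) prove the first claim.

For the second claim, convexity of $1/z$ gives
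$$\sum_{k=1}^K\alpha_{1,k}X_{1,k}\ge \frac{x_1}{\sum_k\alpha_{1,k}\pi_{1,k}}=1.$$
Average Lemma 2 over $k$ with weights $\alpha_{1,k}$. Because $1+\eta_1\rho_1\ge0$, we obtain $\eta_1G_1\le5\gamma N$. The claim follows from $\eta_1\ge10K^{-2}\ge10\gamma^{2/3}$. ∎

To make the average regret vanish, $K$ must grow. The nodes have no common clock, so each one changes its parameters according to its own job count. Put $n_s=2^{2^s}$. A *schedule* is a sequence of integers $(K^{(s)})_{s\ge s_0}$ such that
$$1000\le K^{(s)}\le K^{(s+1)}\le2K^{(s)},\qquad 120K^{(s)}\ln K^{(s)}\le\ln n_s.$$
Define $\gamma^{(s)}=n_s^{-1/(40K^{(s)})}$. These conditions imply
$$\gamma^{(s)}\le(K^{(s)})^{-3},\qquad(\gamma^{(s)})^2\le\gamma^{(s+1)}\le\gamma^{(s)},\qquad\gamma^{(s)}\to0.$$

> **Algorithm 2: Anytime MRA**
>
> 1. Forward the first $n_{s_0}-1$ jobs uniformly at random.
> 2. For $s=s_0,s_0+1,\dots$, run a fresh copy of MRA$(K^{(s)},\gamma^{(s)})$ on the node's own jobs numbered $n_s,\dots,n_{s+1}-1$. Call this epoch $s$.

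**Theorem 2.** *Let $A$ be Algorithm 2 with any schedule. Let $s\ge s_0$, $n_{s+1}\le T<n_{s+2}$, and $K=K^{(s)}$. On every tree with $L$ stages and $D\le1/\gamma^{(s)}$ whose non-leaf nodes all run $A$,*
$$\mathrm{Reg}(T)\le120\,LT\,\frac{\ln K}{K}.$$
*Moreover, $R_A(T)\le3\,T^{1-1/(480K)}$.*

*Proof.* Put $\gamma=\gamma^{(s)}$ and $\delta=12(\ln K)/K$. Then $\gamma^{-20K}=\sqrt{n_s}$ and $T\ge n_s^2\ge K^{240K}$. The first bound equals $10\delta LT$, so it is trivial unless $\delta L\le1/10$. Assume this inequality and fix a leaf $u$.

Up to round $T$, no node is beyond epoch $s+1$. Hence each job reaches the last non-leaf node on the path to $u$ with conditional probability at least $\gamma^{3L}\ge n_s^{-1/2}$. The expected number of rounds, among the first $T$, before that node enters epoch $s$ is therefore at most $n_s^{3/2}\le T^{3/4}$.

A node has handled at least as many jobs as any of its children. After this initial period, all nodes on the path are thus in epoch $s$ or $s+1$, and the epochs are nonincreasing down the path. So (2) holds. Each node changes epoch at most once more, which divides the remaining rounds into at most $L+1$ stretches. Applying Theorem 1 to each stretch bounds the regret by
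$$T^{3/4}+8\delta L\big(T+(L+1)\sqrt{n_s}\big)\le10\delta LT.$$

For a single node, the rounds before epoch $s$ contribute at most $n_s\le\sqrt T$. Apply the second part of Theorem 1 to epochs $s$ and $s+1$, each with its own parameters. In both cases $N\le2T$, so each contributes at most $\gamma^{1/3}T$. Finally, $T<n_s^4$ gives $\gamma^{1/3}\le T^{-1/(480K)}$. ∎

**Remark 3.** The proof uses only the nodes on the path to $u$. The bound against $u$ continues to hold if all other nodes run arbitrary algorithms.

## 6 Regret Lower Bound and the Need for Slow Learning

When $K\to\infty$, the single-stage bound of Theorem 2 saves less than any fixed power of $T$. This section shows that this is necessary.

Consider the tree with non-leaf nodes $1,\dots,L$ in which node $i$ has two children: an *exit* leaf $a_i$ and node $i+1$. Node $L+1$ is a leaf, which we call $u$. We say that node $i$ *passes* a job if it sends the job to $i+1$.

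**Theorem 3.** *Let $L\ge2$. Suppose that each non-leaf node of this tree runs a bandit algorithm whose single-stage regret at horizon $T$ is at most*
$$R=\frac{T^{1-1/L}}{(20L)^4}.$$
*Then $\mathrm{Reg}(T)\ge T/6$. The algorithms may differ between nodes and may depend on $T$ and $L$.*

The adversary makes the exits attractive one at a time, from the bottom up. A node with an attractive exit can afford to pass only a few more jobs. It does not know when its parent will stop supplying jobs, so it cannot save those passes for that time.

*Proof.* Every algorithm has single-stage regret at least $1/2$ because of its first round. Hence $T\ge4L$. Put
$$\theta=\frac1{8L},\qquad\mu=\frac{80LR}{T}\le\theta,\qquad n=\Big\lfloor\frac T{4L}\Big\rfloor\ge\frac T{8L},\qquad m=\frac{T^{1-1/L}}{8L}.$$

*The reference adversary.* Each non-leaf node is either *open* or *closed*. Set $c[u,t]=3/4$ and, for $i=L,\dots,1$ in this order,
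$$c[a_i,t]=\begin{cases}w[i+1,t]+\mu&\text{if $i$ is open},\\ w[i+1,t]-\theta&\text{if $i$ is closed}.\end{cases}$$
The adversary can compute these values from the history. All costs lie in $[5/8,7/8]$.

Initially, only node $L$ is closed. Draw $\nu_2,\dots,\nu_L$ independently and uniformly from $\{1,\dots,n\}$. Node $i-1$ closes permanently at the end of the round in which node $i$ receives its $\nu_i$-th job since closing.

*The root closes early.* Let $O_i$ be the number of jobs that exit at $i$ while it is open. Apply Lemma 1 to child $i+1$, stopping when $i$ closes or at round $T$. This gives $\mu E[O_i]\le R$, and so $E\sum_iO_i\le T/80$.

While the root is open, each job either exits at an open node or reaches the closed node nearest the root. The latter happens at most $(L-1)n\le T/4-1$ times. If the root is still open after round $\lfloor T/2\rfloor$, then $\sum_iO_i\ge T/4$. By Markov's inequality, this has probability at most $1/20$.

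*Closed nodes pass few jobs.* Let $P_i$ be the number of jobs that $i$ passes while closed, up to round $T$. Lemma 1 applied to child $a_i$ gives $\theta E[P_i]-\mu T\le R$. Thus $E[P_i]\le648L^2R$, and
$$\Pr\big(\max_iP_i>m\big)\le\frac{648L^3R}{m}=\frac{5184}{20^4}\le\frac1{20}.$$

*The passes rarely line up.* Give each node an independent sequence of coins, indexed by its own job count. The costs below node $i$ depend only on the histories of nodes $i,\dots,L$ and on which of them are closed. Hence the evolution of this subtree, indexed by the jobs that $i$ receives, is determined by the coins of these nodes and by $\nu_{i+1},\dots,\nu_L$. Extend it to infinitely many jobs. The actual run is a prefix of the extension, and the extension is independent of $\nu_i$.

Call a job in the extension *$i$-marked* if, at every node $j\in\{i,\dots,L\}$, it is among the first $\lfloor m\rfloor$ jobs that $j$ passes after closing. Let $M_i$ be the number of $i$-marked jobs. Clearly $M_L\le m$.

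For $i\ge2$, number the jobs that $i$ receives after closing by $1,2,\dots$. An $(i-1)$-marked job is $i$-marked, and its number lies in $(\nu_i,\nu_i+m]$. A fixed number lies in this interval with probability at most $m/n$. By independence, $E[M_{i-1}]\le(m/n)E[M_i]$. Consequently,
$$E[M_1]\le m\,(m/n)^{L-1}\le\frac1{8L}\le\frac1{16}.$$

Suppose that the root closes by round $\lfloor T/2\rfloor$ and that all $P_i\le m$. Then every later job that reaches $u$ by round $T$ is $1$-marked. It follows that, with probability at least
$$1-\frac1{20}-\frac1{20}-\frac1{16}\ge\frac56,$$
no job reaches $u$ in the last $\lceil T/2\rceil$ rounds.

*The final adversary.* Change the cost of $u$ to $0$ in these rounds. Continue to compute the exit costs as if $u$ cost $3/4$. With the same coins, the two runs agree until a job reaches $u$ in the second half. Therefore
$$\mathrm{Reg}(T)\ge\frac58\Big\lfloor\frac T2\Big\rfloor+\frac56\cdot\frac58\Big\lceil\frac T2\Big\rceil-\frac34\Big\lfloor\frac T2\Big\rfloor\ge\frac{19}{96}T\ge\frac T6.\qquad∎$$

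In particular, every algorithm with $R_A(T)=\tilde O(\sqrt T)$, including EXP3, has linear regret on a tree with three stages.

## 7 The Limits of Stacking

We now combine the two bounds. The first consequence is the characterization announced in the introduction.

**Theorem 4.** *Let $g:\mathbb N\to[1,\infty)$. There is a stackable algorithm $A$ with $R_A(T)=O(g(T))$ if and only if*
$$\liminf_{T\to\infty}\frac{\ln g(T)}{\ln T}\ge1.$$

*Proof.* Suppose that the limit inferior is less than $1$ and that $R_A(T)=O(g(T))$. For some fixed $L$, the hypothesis of Theorem 3 then holds for infinitely many $T$. So $A$ is not stackable.

Conversely, suppose that the limit inferior is at least $1$. The numbers
$$\varepsilon_s=\sup_{T\ge n_{s+1}}\max\Big\{0,\,1-\frac{\ln g(T)}{\ln T}\Big\}$$
are nonincreasing and tend to $0$. Start a schedule at $1000$ with $s_0$ sufficiently large. Increase it by one from one epoch to the next whenever this preserves $480K^{(s)}\varepsilon_s\le1$. This is a valid schedule, and $K^{(s)}\to\infty$. By Theorem 2, Algorithm 2 is stackable, and $R_A(T)\le3T^{1-\varepsilon_s}\le3g(T)$ for $n_{s+1}\le T<n_{s+2}$. ∎

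A rapidly growing schedule gives our best bound for the whole system.

**Corollary 1.** *There is one bandit algorithm with*
$$\mathrm{Reg}(T)=O\!\left(LT\,\frac{(\log\log T)^2}{\log T}\right)$$
*on every tree with $L$ stages and $D\le\ln T$. The constant is absolute. If any policy, even a centralized one, has regret at most $Lf(T)$ on all binary trees, then $f(T)=\Omega(T/\log T)$.*

*Proof.* The sequence $K^{(s)}=\lfloor2^s/(200s)\rfloor$, $s\ge23$, is a schedule. In Theorem 2 it gives $K=\Theta(\log T/\log\log T)$, and $1/\gamma^{(s)}\ge K^3\ge\ln T$ for large $T$.

For the second claim, take the complete binary tree with $L=\lceil\log_2T\rceil+1$. When all costs are $1$, some leaf is visited with probability at most $1/2$. Changing its cost to $0$ gives regret at least $T/2$. ∎

Thus uncoordinated agents achieve vanishing average regret on binary trees of every depth $o(\log T/(\log\log T)^2)$, while a central controller already fails at depth $\lceil\log_2T\rceil+1$.

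A constant schedule shows how many stages a polynomial rate can support.

**Corollary 2.** *Let $0<\alpha\le1/480000$. If $R_A(T)=O(T^{1-\alpha})$, then for every $L>1/\alpha$ there is a binary tree with $L$ stages on which $\mathrm{Reg}(T)\ge T/6$ for all large $T$. On the other hand, some algorithm with $R_A(T)=O(T^{1-\alpha})$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}T=O\big(L\alpha\ln(1/\alpha)\big)$$
*on every tree with $L$ stages.*

*Proof.* The first claim follows from Theorem 3. For the second, apply Theorem 2 with $K^{(s)}=\lfloor1/(480\alpha)\rfloor$ and sufficiently large $s_0$. ∎

## 8 Conclusion

No-regret learning in a multi-stage system needs no messages, no clock, and no knowledge of the system's structure. One bandit algorithm, copied to every node, suffices. The price is that the algorithm must have regret $T^{1-o(1)}$ when run alone, and every rate of this form can be met.

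Two questions remain. On a fixed binary tree with at least two stages, our bounds place the regret of the best stackable algorithms between $T^{1-o(1)}$ and $O(T(\log\log T)^2/\log T)$, and we do not determine it more precisely. We also do not know whether Theorem 3 holds when the system faces only fixed cost sequences.

## References

[1] I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. *MobiHoc*, 2024. arXiv:2404.04509.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

[4] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

[5] H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021. arXiv:2107.08346.

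[6] A. Singla, H. Hassani, and A. Krause. Learning to use learners' advice. arXiv:1702.04825, 2017.

[7] H. Kao, C.-Y. Wei, and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. *ALT*, 2022. arXiv:2111.00781.

[8] Q. Guo, S. Wang, and J. Zhu. Regret analysis for hierarchical experts bandit problem. arXiv:2208.05622, 2022.

[9] V. Kovařík and V. Lisý. Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games. *Machine Learning*, 2020.

[10] K. S. Narendra and M. A. L. Thathachar. *Learning Automata: An Introduction*. Prentice Hall, 1989.

[11] O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 2002.

[12] M. A. L. Thathachar and K. R. Ramakrishnan. A hierarchical system of learning automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 1981.

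[13] J. Armstrong. Hierarchical learning automata without a shared reinforcement signal: Recovering the environment response from action-probability changes. arXiv:2605.00921, 2026.

[14] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

[15] D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability*, 2003.

## A Proof of Lemma 1

We construct a single-stage adversary for $A$. It simulates the original adversary and all nodes other than $i$ until a job reaches $i$. For each child of $i$, it then samples the cost that the job would incur if sent to that child. It presents these two costs to $A$ and continues the simulation with the sample for the child that $A$ selects. After round $\tau$, it presents zero costs until $A$ has played $T$ times.

The sampled costs have conditional means $w[j',t]$, for the children $j'$ of $i$. They are conditionally independent of the choice of $A$. The job of round $t$ reaches $i$ with conditional probability $v[i,t]$. Hence the expected regret of $A$ against arm $j$ equals the left side of the lemma, and it is at most $R_A(T)$. ∎

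## B Proof of Lemma 2

Fix $\ell$ and $k$. For $1\le h\le\ell$, put $k_h=k+\ell-h\le K$. Within this proof, abbreviate
$$p_h=\pi_{h,k_h},\qquad b_h=\gamma_h^{8k_h},\qquad Y_h=X_{h,k_h}=\prod_{m\le h}\frac{x_m}{p_m},\qquad S_h=E\sum_tY_h.$$
Set $Y_0=1$ and $S_0=E[\tau]$. Let $J_h$ indicate that the job reaches node $h$. Values at time $\tau+1$ are those after the last update of the stretch and before any restart.

Fix $h\le\ell$, and define
$$U=\prod_{m<h}\frac1{p_m},\qquad z=J_h\Big(\frac{q_h}{p_h}-1\Big).$$
Then $E_t[UJ_h]=Y_{h-1}$.

Given that the job reaches $h$, the reward $1-y$ has mean $1-w[h,t]$. Its product with the indicator of choosing $h+1$ has mean $x_h(1-w[h+1,t])$. The conditional mean of $q_h$ is therefore at least $(1-\gamma)x_h(1+\eta_h\rho_h)$, and
$$E_t[Uz]\ge(1-\gamma)Y_h(1+\eta_h\rho_h)-Y_{h-1}.\tag{5}$$

We next bound $\sum_tUz$ from above. The update rule gives $p_h(t+1)=p_h(t)(1+b_hz)$, where $-1\le z\le\gamma^{-3}$ and $b_h\le\gamma^8$. Let $\lambda(t)=\ln(1/p_h(t))$, so that $0\le\lambda(t)\le3\ln(1/\gamma)\le1/\gamma$. Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$,
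$$z\le\frac{\lambda(t)-\lambda(t+1)}{b_h}+\gamma^2J_h.$$
Summation by parts yields
$$\sum_tUz\le\frac{U(1)}{\gamma b_h}+\frac1{\gamma b_h}\sum_t\big(U(t+1)-U(t)\big)^++\gamma^2\sum_tUJ_h.\tag{6}$$

Let $B_h=\max\{N,S_0,\dots,S_{h-1}\}$. We show that each term on the right of (6) has expectation at most $\gamma^2B_h$.

*First term.* We have $U(1)\le\gamma^{-3(L-1)}$ and $b_h\ge\gamma^{16K}$. Since $L\le K$, this term is at most $\gamma^{2-20K}\le\gamma^2N$.

*Second term.* We have $p_m(t+1)\ge(1-b_mJ_m)p_m(t)$ and $\sum_mb_m\le1/2$. Hence
$$\big(U(t+1)-U(t)\big)^+\le2U(t)\sum_{m<h}b_mJ_m.$$
For $m<h$,
$$E_t[UJ_m]=\frac{Y_{m-1}}{p_m\cdots p_{h-1}}\le\gamma^{-3(h-m)}Y_{m-1}.$$
Also $b_m\le\gamma^{8(h-m)}b_h$, because $k_m=k_h+h-m$ and $\gamma_m\le\gamma_h\le\gamma$. The expectation of the second term is thus at most
$$\frac2\gamma\sum_{m<h}\gamma^{5(h-m)}S_{m-1}\le4\gamma^4B_h\le\gamma^2B_h.$$

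*Third term.* Its expectation is $\gamma^2S_{h-1}$.

Combining these estimates with (5) gives
$$(1-\gamma)\,E\sum_tY_h(1+\eta_h\rho_h)\le S_{h-1}+3\gamma^2B_h.\tag{7}$$
Now $|\rho_h|\le1$, and both $\gamma$ and $\eta_h$ are at most $\delta^2\le1/100$. So
$$S_h\le\frac{1+3\delta^4}{(1-\delta^2)^2}\,B_h\le(1+\delta)B_h.$$
By induction, $S_h\le(1+\delta)^hN\le2N$ for all $h\le\ell$. Using (7) once more with $h=\ell$,
$$E\sum_t\big[Y_\ell(1+\eta_\ell\rho_\ell)-Y_{\ell-1}\big]\le2\gamma S_\ell+6\gamma^2N\le5\gamma N.$$
Since $Y_\ell=X_{\ell,k}$ and $Y_{\ell-1}=X_{\ell-1,k+1}$, this proves the lemma. ∎

## C Proof of Lemma 3

Sums over $k$ in this proof run from $1$ to $K-\ell$. The weight left out of such a sum is
$$\zeta=1-\sum_k\alpha_{\ell,k}=(1-\delta_\ell)^{K-\ell}\le e^{-\delta K/4}=K^{-3}.$$
By (3) and the definition of $\psi$,
$$\psi(X_{\ell,k})+\eta_\ell\rho_\ell X_{\ell,k}=\psi(X_{\ell-1,k+1})+\Big[X_{\ell,k}(1+\eta_\ell\rho_\ell)-X_{\ell-1,k+1}\Big]+\ln\frac{\pi_{\ell,k}}{x_\ell}.\tag{8}$$

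Lemma 2 controls the bracket. For the logarithm, recall that $x_\ell$ is the weighted average of all of node $\ell$'s entries $\pi_{\ell,k}$. Therefore
$$\sum_k\alpha_{\ell,k}\ln\frac{\pi_{\ell,k}}{x_\ell}\le\sum_k\alpha_{\ell,k}\Big(\frac{\pi_{\ell,k}}{x_\ell}-1\Big)\le\zeta.$$

For the left side of (8), note that whenever $|a|\le1/2$,
$$\sup_{X>0}\big\{a(X-1)-\psi(X)\big\}=-a-\ln(1-a)\le a^2.$$
Take $a=-\delta_\ell\rho_\ell$ and multiply by $\delta_\ell$. Since $\eta_\ell=\delta_\ell^2$, this gives
$$\eta_\ell\rho_\ell X\ge\eta_\ell\rho_\ell-\delta_\ell\psi(X)-\delta_\ell\eta_\ell.$$

Multiply (8) by $\alpha_{\ell,k}/\eta_\ell$, sum over $k$ and $t$, and take expectations. We obtain
$$(1-\delta)\Phi_\ell+(1-\zeta)G_\ell\le E\sum_t\sum_k\frac{\alpha_{\ell,k}}{\eta_\ell}\,\psi(X_{\ell-1,k+1})+\Big(\delta+\frac{5\gamma+\zeta}{\eta_\ell}\Big)N.\tag{9}$$

If $\ell=1$, the double sum on the right is zero. If $\ell\ge2$, then $k+1\le K-(\ell-1)<K_{\ell-1}$ and $\delta_\ell\ge\delta_{\ell-1}$. Hence
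$$\frac{\alpha_{\ell,k}}{\eta_\ell}=\frac{(1-\delta_\ell)^{k-1}}{\delta_\ell}\le\frac{(1-\delta_{\ell-1})^{k-1}}{\delta_{\ell-1}}\le(1+2\delta)\,\frac{\alpha_{\ell-1,k+1}}{\eta_{\ell-1}}.$$
In both cases, the double sum is at most $(1+2\delta)\Phi_{\ell-1}$.

Finally, $|G_\ell|\le N$ and $\eta_\ell\ge\delta^2/4\ge36K^{-2}$, so
$$\zeta G_\ell+\frac{5\gamma+\zeta}{\eta_\ell}\,N\le\Big(K^{-3}+\frac1{6K}\Big)N\le\delta N.$$
Substituting these bounds into (9) proves the lemma. ∎
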